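# A Sharp Depth Threshold for Convex Losses in Censored Semi-Functional Partial Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
Censored semi-functional partial linear quantile regression has been fitted with a convex weighted check loss, which presupposes that follow-up covers every response. We determine how far convex losses can go when it does not. Suppose that the scalar covariates are bounded and have a density, and that for each curve at most a fraction $\eta<1$ of the conditional quantiles reach the end of follow-up. Let $\delta$ be the largest Tukey depth on the support of the scalar covariates. Under independent censoring and standard regularity conditions, if $\eta<\delta$, one convex loss estimates the slope and the regression operator at the usual nonparametric rate. If $\eta>\delta$, no additive convex loss estimates this pair consistently over the model, even if it varies with the sample size and uses the true design and censoring laws. Selecting among finitely many convex fits still keeps the rate. We also characterize the fixed Fisher consistent convex losses. For a constant operator, we determine up to a logarithmic factor how many variables a sequence of population convex programs needs to recover the parameter.

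**Keywords** Functional data analysis · Quantile regression · Limited follow-up · Convex M-estimation · Tukey depth

**Mathematics Subject Classification** 62G20 · 62G08 · 62N02

## 1 Introduction

Regression on a random curve is a basic problem of functional data analysis, and its nonparametric theory is developed in [12]. Quantile regression [19] was carried over to the semi-functional partial linear model in [10]. Ling, Yang, Yu, Ding and Jia [20] then treated right censored responses by the inverse probability weighting of [1, 4]. For a fixed level $\tau\in(0,1)$, their model is

$$\widetilde Y=Z^\top\beta+m(\chi)+\varepsilon,\qquad P(\varepsilon\le0\mid Z,\chi)=\tau,\tag{1.1}$$

where $Z\in\mathbb R^p$ and $\chi$ lies in a semi-metric space $(\mathcal F,d)$. One observes $X=(Z,\chi)$, $Y=\min(\widetilde Y,C)$ and $\Delta=I(\widetilde Y\le C)$. The censoring variable $C$ is independent of $(\widetilde Y,X)$, and we put $G(t)=P(C\ge t)$.

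Each of the three steps in [20] minimizes a convex weighted check loss. The proofs use the identity $E\{\Delta/G(Y)\mid X\}=1$, which fails when responses can exceed the end $L$ of follow-up. The simulations in [20] are of this kind, since $C$ is bounded and $\widetilde Y$ is not. For Cauchy errors, $\tau=0.25$ and $\beta=(-1,2)^\top$, their Table 4 reports slope biases $(0.031,-0.062)$ at $n=200$ and $(0.030,-0.060)$ at $n=300$, which suggests an asymptotic bias. We ask how far the method can be repaired without giving up convexity.

Existing treatments of limited follow-up leave the class of single convex losses. The criteria of [17, 22] are nonconvex, as are the quantile scores for a fixed censoring time in [18, 25]. The estimators of [5, 7], and of [6] for partial linear models, use a preliminary fit to locate the observable quantiles. Without censoring, the consistent losses for a quantile are described in [15], the convexity of consistent losses is studied in [24], and the link with M-estimation in [9]. In classification, [8] showed that convex margin losses can fail under bounded label noise, on a design chosen against the loss. To our knowledge, no earlier result decides whether a consistent convex loss exists for a given censored regression design.

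We show that the answer depends on Tukey depth. For bounded covariates with a density, a convex loss can estimate $(m(\chi),\beta)$ when the fraction of unobservable quantiles is below the maximal depth, and cannot when that fraction is allowed to exceed it. The lower bound holds for each fixed design. It covers every additive loss that is convex in the parameter, with arbitrary dependence on $n$ and no moment conditions. Below the threshold, a fixed convex loss must give up all responses outside a depth region. A related geometric quantity governs procedures with several convex steps.

Section 2 defines the procedures, and Sect. 3 states the assumptions and results. Section 4 evaluates them for particular designs, Sect. 5 concludes, and Sect. 6 contains the proofs.

## 2 Methodology

Let $O_i=(Y_i,\Delta_i,X_i)$, $1\le i\le n$, be i.i.d. Write $z^*=(1,z^\top)^\top$ and $q_\theta(z)=\theta^\top z^*$ for $\theta\in\mathbb R^{p+1}$. Under a law $P$, the local parameter is $\theta_P(\chi)=(m(\chi),\beta^\top)^\top$.

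A *convex loss* is a real function $\ell(\theta;o)$ that is convex in $\theta$ and measurable in $o$. To estimate $\theta_P(\chi_0)$ at a given curve $\chi_0$, one minimizes

$$\sum_{i=1}^n\ell_n(\theta;O_i).\tag{2.1}$$

The loss is nonrandom, but it may depend on $n$, $\chi_0$, $G$ and the law of $X$. Let $\mathrm{err}_n$ be the supremum of the distances from the minimizers to $\theta_P(\chi_0)$, with $\mathrm{err}_n=\infty$ if there is no minimizer. The first step of [20], with the true $G$, has the form (2.1). So do its versions with other weights, convex smoothed losses or convex penalties.

Our positive results use the integrated form of the estimating function of [21]. Choose compact windows $W_1,\dots,W_N\subset\mathbb R^p$. Let $\chi^1,\chi^2,\dots$ be the centers of a smallest cover of the support of $\chi$ by open balls of radius $h$ centered in that support. Put $I_{ijk}=I\{Z_i\in W_j,\ d(\chi_i,\chi^k)<h\}$, and let $\widehat\theta_{jk}$ minimize

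$$\sum_{i=1}^nI_{ijk}\left[\frac{\Delta_i}{\widehat G(Y_i)}\{q_\theta(Z_i)-Y_i\}_+-\tau q_\theta(Z_i)\right].\tag{2.2}$$

Here $\widehat G$ is either $G$ or its left-continuous Kaplan–Meier estimator. Given $\chi$, take a nearest center $\chi^k$. Among the $j$ for which a minimizer exists, select one with the smallest value of $\max_{z\in W_j}q_{\widehat\theta_{jk}}(z)$, and set $\widehat\theta(\chi)=\widehat\theta_{jk}$. For $N=1$ and $\widehat G=G$, this estimator has the form (2.1).

We study procedures with several steps at the population level. At step $k$, a *convex scheme* minimizes

$$\xi\longmapsto E_P\,\ell_k(\xi;\xi_1,\dots,\xi_{k-1},O)\tag{2.3}$$

over a compact convex set $K_k\subset\mathbb R^{d_k}$, and picks $\xi_k$ from the solution set by a fixed rule. The loss is integrable under the laws of the model, and is finite and convex in $\xi\in\mathbb R^{d_k}$. Its dependence on the earlier solutions is arbitrary. After finitely many steps, the scheme returns any function of $(\xi_1,\xi_2,\dots)$. Its *size* is $\sum_kd_k$.

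## 3 Theoretical Results

### 3.1 Notations and Assumptions

The letter $c$ denotes positive constants that may change from line to line, and $a^{\otimes2}=aa^\top$. The laws of $X$ and $C$ are fixed. The following assumptions are in force throughout.

(A1) The support $S$ of $\chi$ is compact, and $c_1\phi(h)\le P\{d(\chi,u)<h\}\le c_2\phi(h)$ for $u\in S$ and small $h$, with $c_1\phi(h)>0$. For some $\alpha\in(0,1]$, $|m(u)-m(v)|\le c\,d(u,v)^\alpha$ on $S$.

(A2) The law $\mu$ of $Z$ has compact support $\mathcal Z$, and $P(Z\in\cdot\mid\chi)\ge c\mu$ almost surely.

(A3) The conditional density $f(t\mid X)$ of $\widetilde Y$ has a continuous, uniformly bounded derivative in $t$. It is bounded away from zero within a fixed distance of the conditional $\tau$-quantile.

(A4) $C$ is independent of $(\widetilde Y,X)$, its support has a finite upper endpoint $L$, and $P(\widetilde Y>L)>0$.

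Let $\psi(h)$ be the logarithm of the number of centers $\chi^k$. For a nonempty $\Theta\subset\mathbb R^{p+1}$, let $\mathcal P(\Theta)$ consist of the laws satisfying (1.1) and (A1)–(A4) with $\theta_P(\chi)\in\Theta$ for all $\chi\in S$. Let $\mathcal P_0(\Theta)$ be the submodel with constant $m$. The *core* of $\Theta$ is

$$\mathcal C(\Theta)=\{z\in\mathcal Z:\ q_\theta(z)\le L\text{ for all }\theta\in\Theta\}.$$

The main case is

$$\Theta_\eta=\{\theta:\ \mu(q_\theta\ge L)\le\eta\},\qquad0<\eta<1.$$

The Tukey depth [11] of $z$ is the infimum of $\mu(H)$ over closed halfspaces $H$ containing $z$. Let $\delta$ be its supremum over $z\in\mathcal Z$. Finally, let $N(\eta)$ be the least number of points of $\mathcal Z$ needed to meet every set $\{z:q_\theta(z)<L\}$ with $\theta\in\Theta_\eta$.

*Comments on the assumptions.* Assumptions (A1) and (A3) correspond to (A1), (A2) and (A7) of [20], where $Z$ is also bounded. The domination in (A2) plays the role of their conditional rank conditions. Assumption (A4) expresses limited follow-up. When $Z$ and $\chi$ are independent, $\mathcal P(\Theta_\eta)$ requires that, given any curve, at most a fraction $\eta$ of the subjects have a quantile at or beyond $L$.

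### 3.2 Main Results

**Theorem 3.1** *Let $\Theta$ be open with empty core. For every sequence of convex losses, there is a fixed $P\in\mathcal P_0(\Theta)$ under which $\mathrm{err}_n$ does not tend to zero in probability. Moreover, for some $c>0$ and all large $n$,*

$$\inf_{\ell_n\ \mathrm{convex}}\ \sup_{P\in\mathcal P_0(\Theta)}P(\mathrm{err}_n>c)\ge c.\tag{3.1}$$

*Both claims hold within a finite-dimensional submodel with common constants in* (A3).

**Theorem 3.2** *Suppose that each $\int_{W_j}(z^*)^{\otimes2}d\mu$ is nonsingular, and that every $\theta\in\Theta$ satisfies $q_\theta<L$ on some $W_j$. If*

$$\epsilon_n=h^\alpha+\sqrt{\frac{1+\psi(h)}{n\phi(h)}}\longrightarrow0,$$

*then for every $P\in\mathcal P(\Theta)$,*

$$\sup_{\chi\in S}|\widehat\theta(\chi)-\theta_P(\chi)|=O_p(\epsilon_n).\tag{3.2}$$

**Corollary 3.3** *Let $\mu$ have a density. For every $\eta\in(0,1)$, there are $N(\eta)<\infty$ windows for which* (3.2) *holds on $\mathcal P(\Theta_\eta)$ whenever $\epsilon_n\to0$. Furthermore:*

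(i) *If $\eta<\delta$, then $N(\eta)=1$, so a single convex loss attains* (3.2).

(ii) *If $\eta>\delta$, every sequence of convex losses is inconsistent at some law in $\mathcal P_0(\Theta_\eta)$, and* (3.1) *holds with $\Theta=\Theta_\eta$.*

(iii) *Let $\eta>\delta$ and $P\{d(\chi,\chi_0)=0\}=0$. Suppose that $\ell_n$ vanishes for $d(\chi,\chi_0)>h_n$, where $h_n\to0$. Then inconsistency occurs at laws in $\mathcal P(\Theta_\eta)$ for which $P\{Z^\top\beta+m(\chi)\ge L\}$ is arbitrarily small.*

The next result gives the cost of convexity when the core is not empty.

**Theorem 3.4** *Let $\Theta$ be bounded and open. Let $\ell$ be a convex loss such that, for each $P\in\mathcal P_0(\Theta)$, it is integrable and $\theta_P$ minimizes $E_P\ell$. Then there are integrable functions $w\ge0$ and $b$, with $Eb(X)=0$ and $w(X)=0$ almost surely on $\{Z\notin\mathcal C(\Theta)\}$, such that*

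$$\nabla_\theta E\{\ell(\theta;O)\mid X=x,\widetilde Y=t\}=w(x)\{I(t<q_\theta(z))-\tau\}z^*+b(x)\tag{3.3}$$

*for almost all $(x,t)$ and almost all $\theta\in\Theta$. If $P\in\mathcal P_0(\Theta)$, $\Sigma_1=\nabla^2E_P\ell(\theta_P;O)$ is nonsingular and $\Sigma_2=E_P\{\nabla\ell(\theta_P;O)^{\otimes2}\}$ is finite, then*

$$\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}\succeq\tau(1-\tau)\Big[E\big\{f(q_{\theta_P}(Z)\mid X)^2\,I(Z\in\mathcal C(\Theta))\,(Z^*)^{\otimes2}\big\}\Big]^{-1}.\tag{3.4}$$

**Theorem 3.5** *Let $\mu$ have a density, and let $K_0$ be the closed unit ball around $\theta_L=(L,0,\dots,0)^\top$. Let $D(\eta)$ be the least size of a convex scheme that returns $\theta_P$ for every $P\in\mathcal P_0(\Theta_\eta\cap K_0)$. Then*

$$D(\eta)\le(p+1)N(\eta),\qquad N(\eta)\le c_pD(\eta)\log\{3D(\eta)\},\tag{3.5}$$

*where $c_p$ depends only on $p$. If $p\ge2$ and $\mu$ is uniform on a ball, then*

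$$D(\eta)\asymp(1-\eta)^{-(p-1)/(p+1)}\qquad\text{as }\eta\uparrow1.\tag{3.6}$$

*Comments on the main results.* The failure in Corollary 3.3(ii) is due to the form (2.1), since the same laws admit the rate (3.2). That rate is the one stated in Theorem 3.2 of [20], with the entropy taken at scale $h$ instead of $\log n/n$. We do not claim a root-$n$ rate for $\beta$. Part (iii) is an effect of the functional covariate: for kernel-localized losses, no positive bound on the *overall* fraction of unobservable quantiles restores consistency.

The lower bound in Theorem 3.5 lets the derivative bound in (A3) vary from law to law. Its proof starts by freezing a subgradient, a device from the theory of convex calibration dimension [13, 23].

## 4 Some Examples

**Symmetric designs.** Suppose that $\mu$ has a density and is centrally symmetric about a point of its support. Then $\delta=1/2$, whatever $p$, $\tau$ and $G$ are.

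**Binary covariates.** Let $Z$ be uniform on $\{0,1\}^p$, $p\ge2$. Let $\Theta$ consist of the $\theta$ with $q_\theta\ge L$ in at most one cell. This set is open. Its core is empty, because a hyperplane can cut off any single vertex. By Theorem 3.1, one unobservable cell of unknown position among $2^p$ defeats every convex loss. Theorem 3.2 applies with the windows that omit one vertex each.

**The cost below the threshold.** Let $Z$ be uniform on the unit ball, let $\eta<1/2$, and take

$$\Theta=\{\theta:\mu(q_\theta\ge L)<\eta,\ |\theta-\theta_L|<1\}.$$

The core is the ball of radius $r$, where $P(Z_1>r)=\eta$. Suppose that the errors are independent of $X$. By (3.4), the sandwich variance of each slope is at least $r^{-(p+2)}$ times that of ordinary quantile regression without censoring.

For $p=7$, the number of scalar covariates in the application of [20],

$$P(Z_1>r)=\tfrac12-\tfrac{35}{32}\left(r-r^3+\tfrac35r^5-\tfrac17r^7\right).$$

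At $\eta=0.1$ this gives $r<0.443$. A Fisher consistent convex loss can therefore put positive weight $w$ on fewer than $0.4\%$ of the subjects, and its variance factor exceeds $1500$.

**Three-step procedures.** If $\chi$ is independent of $(\widetilde Y,Z)$, the kernel weights factor out of the population criteria. With compact parameter sets, the three steps of [20] then form a scheme of size $2p+2$. This remains true if each step uses a different convex loss that involves $\chi$ only through the kernel weight. For the ball design with $p\ge2$, (3.6) shows that no such choice is Fisher consistent when $\eta$ is close to one.

## 5 Conclusion

For bounded covariates with a density, a single convex loss can handle limited follow-up up to the maximal Tukey depth, and no further. Past that point, selection among several convex fits restores the uniform rate. For fixed $p$, their total number of variables is optimal up to a logarithmic factor among Fisher consistent convex schemes. We have not settled the boundary case $\eta=\delta$, or convex criteria that are not sums over single observations.

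## 6 Proofs

All the lower bounds use one family of laws. Given a bounded set of parameters, choose $M>|L|$ such that $|q_\theta|\le M-1$ on $\mathcal Z$ for all of them. For $s>0$, choose smooth probability densities with bounded derivatives as follows:

- $g_0$ is positive everywhere and constant on $[-M,M]$;
- $g_1$, $g_2$ and $g_3$ have compact supports in $(-\infty,-M)$, $(L,L+s)$ and $(M,\infty)$, respectively.

Let $F_0$ be the distribution function of $g_0$, so that $F_0(q_\theta(z))$ is affine in $z$. Let $\nu_i$ be the law of $O$ when $\widetilde Y$ has density $g_i$ and is independent of $X$. Responses beyond $L$ are always censored, so $\nu_2=\nu_3$, and this law does not depend on $s$. Also $\nu_1,\nu_2\le c\nu_0$.

For a function $\pi$ of $z$, let $\pi\nu$ be the measure with density $\pi(Z)$ with respect to $\nu$. Put $\sigma=\nu_1-\nu_2$, $\lambda_0=\min(\tau,1-\tau)/4$, and

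$$Q_{\lambda,\pi}=\lambda\nu_0+(1-\lambda)\nu_2+\pi\sigma,\qquad\pi_{\lambda,\theta}=\tau-\lambda F_0(q_\theta).$$

**Lemma 6.1** *Let $0<\lambda\le\lambda_0$ and $0\le\pi\le\pi_{\lambda,\theta}$, with $\pi=\pi_{\lambda,\theta}$ on $\{q_\theta<L+s\}$. Then $Q_{\lambda,\pi}$ is the law of $O$ under a member of $\mathcal P_0(\{\theta\})$, and $\lambda\nu_0\le Q_{\lambda,\pi}\le c\nu_0$.*

*Proof* Give $\widetilde Y$ the conditional density

$$\lambda g_0+\pi g_1+(\pi_{\lambda,\theta}-\pi)g_2+(1-\lambda-\pi_{\lambda,\theta})g_3.\tag{6.1}$$

The coefficients are nonnegative and sum to one. The mass below $q_\theta$ is $\lambda F_0(q_\theta)+\pi_{\lambda,\theta}=\tau$, and (A3) and (A4) hold. The remaining claims follow from $\nu_2=\nu_3$ and $\nu_1,\nu_2\le c\nu_0$. □

Now let $\Theta$ be open with empty core. By compactness of $\mathcal Z$, there are $s>0$, open balls $U_1,\dots,U_J$ with closures in $\Theta$, and a Borel partition $E_1,\dots,E_J$ of $\mathcal Z$ such that

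$$q_\theta\ge L+s\ \text{ on }E_j\quad\text{for all }\theta\in U_j.$$

Put $U=\bigcup_jU_j$, and let $\theta_0$ be the center of $U_1$. Let $\mathcal E_j$ be the space of affine functions of $z$ multiplied by $I_{E_j}$, and let $\mathcal E=\sum_j\mathcal E_j$. Write $\nu^\flat=\tau\nu_1+(1-\tau)\nu_2$. Let $\mathcal Q$ consist of the laws

$$Q_{\lambda,\pi_{\lambda,\theta}-e}=\nu^\flat+\lambda\{\nu_0-\nu_2-F_0(q_\theta)\sigma\}-e\sigma,\tag{6.2}$$

where $\lambda_0/2\le\lambda\le\lambda_0$, $\theta\in U_j$, $e\in\mathcal E_j$, $0\le e\le\tau/2$ and $j\le J$. By Lemma 6.1, such a law has parameter $\theta$. Write $Q_\theta$ for the case $\lambda=\lambda_0$, $e=0$.

These laws lie in the finite-dimensional space

$$\mathcal M=\operatorname{span}\{\nu^\flat,\ \nu_0-\nu_2,\ e\sigma:e\in\mathcal E\}.$$

This space contains $\nu_0$, and each of its elements has a bounded density with respect to $\nu_0$. Hence it is spanned by its nonnegative elements.

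**Lemma 6.2** *Suppose that, along some sequence of sample sizes, $\mathrm{err}_n\to0$ in probability under every law in $\mathcal Q$. Then there are an open convex set $\Omega$ containing the centers of all the $U_j$, and real functions $R_\nu$ on $\Omega$ depending linearly on $\nu\in\mathcal M$, such that:*

(a) *$R_\nu$ is convex whenever $\nu\ge0$;*

(b) *if $Q\in\mathcal Q$ has parameter $\theta\in\Omega$, then $\theta$ minimizes $R_Q$;*

(c) *some $R_\nu$ is not constant on any neighborhood of $\theta_0$.*

*Proof* Let $V_n(o)$ be the subgradient of least norm of $\ell_n(\cdot;o)$ at $\theta_0$. Put $S_n=\sum_iV_n(O_i)$ and

$$b_n(\theta;o)=\ell_n(\theta;o)-\ell_n(\theta_0;o)-V_n(o)^\top(\theta-\theta_0)\ge0.$$

Every minimizer $\widehat\theta$ of (2.1) satisfies

$$S_n^\top(\widehat\theta-\theta_0)+\sum_ib_n(\widehat\theta;O_i)\le0.\tag{6.3}$$

*Step 1: scaling.* We have $n\nu_0(V_n\ne0)\to\infty$. Otherwise, under $Q_\theta$ with $\theta\ne\theta_0$, the event $S_n=0$ would have probability bounded below along a subsequence. On that event $\theta_0$ is a minimizer, which contradicts consistency.

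Put $\bar V_n=V_n/\max(1,|V_n|)$, and fix a basis $(\sigma_k)$ of $\mathcal M$. Multiplying $\ell_n$ by a positive constant does not change its minimizers. For large $n$ we can choose the constant so that

$$n\int|\bar V_n|^2d\nu_0+\sum_k\Big|n\int\bar V_n\,d\sigma_k\Big|=1.\tag{6.4}$$

Indeed, the left side is continuous in the constant and tends to zero with it. Its first term tends to $n\nu_0(V_n\neq0)$ as the constant tends to infinity.

*Step 2: the noise in $S_n$ vanishes.* For each signed coordinate vector $u$, put $Q^u=Q_{\theta_0+ru}$ with a small fixed $r>0$. By (6.3),

$$Q^u\big(u^\top S_n>\epsilon|S_n|\big)\to0\qquad\text{for every }\epsilon>0.\tag{6.5}$$

Fix $t\in(0,1)$. By (6.4), $n\nu_0(|V_n|>t)\le t^{-2}$. Suppose that $n\nu_0(|V_n|>t)$ does not tend to zero. Then for some $u$, along a subsequence, the set

$$A_n=\{|V_n|>t,\ u^\top V_n\ge|V_n|/\sqrt{p+1}\}$$

has $Q^u(A_n)\asymp1/n$.

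For fixed $k$, consider the event that exactly $k$ observations lie in $A_n$ and all the others have $|V_n|\le t$. Its probability is bounded below. Given this event, (6.4) bounds the mean and variance of the sum of the other $n-k$ terms. That sum therefore has norm at most $c_t$ with conditional probability at least $1/2$, where $c_t$ does not depend on $k$.

Let $T\ge kt$ be the sum of the norms of the $k$ large terms. Then $u^\top S_n\ge T/\sqrt{p+1}-c_t$ and $|S_n|\le T+c_t$. For large $k$ this contradicts (6.5). Hence $n\nu_0(|V_n|>t)\to0$ for every $t>0$.

Under each law in $\mathcal Q$, it follows that $S_n=\sum_i\bar V_n(O_i)$ with probability tending to one. The latter sum has bounded mean and variance and satisfies Lindeberg's condition. By (6.5), $u^\top S_n\le o_p(1)$ under $Q^u$, which excludes a nondegenerate normal limit along any subsequence. Thus $n\int(u^\top\bar V_n)^2dQ^u\to0$ for each $u$. Consequently,

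$$n\int|\bar V_n|^2d\nu_0\to0,\qquad S_n-n\int\bar V_n\,dQ=o_p(1)\ \text{ under each }Q\in\mathcal Q.\tag{6.6}$$

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on the sample sizes, and set $v_\nu=\operatorname{Lim}n\int\bar V_n\,d\nu$. This map is linear on $\mathcal M$. By (6.4) and (6.6), it is not identically zero.

*Step 3: the remainders are bounded.* Choose finitely many points $\theta^k\in U$ whose convex hull contains the centers of all the $U_j$ in its interior. Choose an open convex $\Omega$ containing these centers, with closure in that interior. Put $b_n^*(o)=\sup_\Omega b_n(\cdot;o)$.

Since $Q_{\theta^k}\ge\lambda_0\nu_0$, we can couple samples from these laws as follows. Each index independently belongs, with probability $\lambda_0$, to a set $I$. For $i\in I$, all the samples share one observation $O_i$ with law $\nu_0$.

With probability tending to one, the convex hull of the minimizers $\widehat\theta^k$ of these samples contains $\Omega$. On that event, convexity and (6.3) give

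$$\sum_{i\in I}b_n^*(O_i)\le\sum_k\sum_{i\in I}b_n(\widehat\theta^k;O_i)=O_p(1).$$

Hence

$$E\exp\Big\{-\sum_{i\in I}b_n^*(O_i)\Big\}=\Big\{1-\lambda_0\int(1-e^{-b_n^*})\,d\nu_0\Big\}^n$$

is bounded away from zero, so that

$$n\int\min(1,b_n^*)\,d\nu_0\le c.\tag{6.7}$$

*Step 4: the limit.* Define

$$R_\nu(\theta)=v_\nu^\top(\theta-\theta_0)+\lim_{t\downarrow0}\operatorname{Lim}\,n\int b_n(\theta;\cdot)I(b_n^*\le t)\,d\nu.$$

For $\nu\ge0$ the limits exist by (6.7) and monotonicity in $t$. For other $\nu$ they exist by linearity. Property (a) is immediate. For (c), take $\nu\ge0$ with $v_\nu\ne0$, and note that $R_\nu(\theta_0)=0$ and $R_\nu(\theta)\ge v_\nu^\top(\theta-\theta_0)$.

For (b), fix $\theta'\in\Omega$ and $t\in(0,1)$. Under $Q$, condition on the event $\max_ib_n^*(O_i)\le t$. By (6.7) its probability is bounded below, so consistency and (6.6) persist.

Conditionally, $\sum_ib_n^*(O_i)=O_p(1)$. The convex criterion (2.1), centered at $\theta_0$, is therefore uniformly $O_p(1)$ on $\Omega$, and has an $O_p(1)$ Lipschitz constant near $\theta$. Since $\widehat\theta\to\theta$ in probability,

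$$S_n^\top(\theta'-\theta)+\sum_i\{b_n(\theta';O_i)-b_n(\theta;O_i)\}\ge-o_p(1).$$

The last sum has conditional mean $n\int\{b_n(\theta';\cdot)-b_n(\theta;\cdot)\}I(b_n^*\le t)\,dQ+o(1)$. By (6.7), its conditional variance is at most $ct$ for large $n$, with $c$ free of $t$. Chebyshev's inequality and (6.6) give

$$v_Q^\top(\theta'-\theta)+\operatorname{Lim}\,n\int\{b_n(\theta';\cdot)-b_n(\theta;\cdot)\}I(b_n^*\le t)\,dQ\ge-c\sqrt t.$$

Letting $t\downarrow0$ proves (b). □

*Proof of Theorem 3.1* If either claim failed within $\mathcal Q$, some sequence of losses would satisfy the hypothesis of Lemma 6.2. We show that its conclusions are contradictory.

Each $R_\nu$ is a difference of convex functions, hence locally Lipschitz. As $\mathcal M$ has finite dimension, at almost every $\theta\in\Omega$ all the $R_\nu$ are differentiable. Take such a $\theta$ in $U_j$. By (b), $\nabla R_Q(\theta)=0$ for all the laws (6.2) with this parameter. The permitted $e$ span $\mathcal E_j$, so varying $\lambda$ and $e$ gives

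$$\nabla R_{\nu^\flat}(\theta)=0,\qquad\nabla R_{e\sigma}(\theta)=0\ \ (e\in\mathcal E_j),\qquad\nabla R_{\nu_0-\nu_2}(\theta)=\nabla R_{F_0(q_\theta)\sigma}(\theta).\tag{6.8}$$

In the last expression, the measure in the subscript is held fixed.

By the first identity, the convex function $R_{\nu^\flat}$ is minimized at almost every point of $\Omega\cap U$. It is therefore constant on the convex hull $\Omega_0$ of $\Omega\cap U$.

For $e\in\mathcal E$ and small $\epsilon>0$, both measures $\nu^\flat\pm\epsilon e\sigma$ are nonnegative. By (a), $R_{e\sigma}$ is both convex and concave on $\Omega_0$, hence affine there. If $e\in\mathcal E_j$, the second identity in (6.8) shows that its slope is zero. Summing over $j$, we find that $R_{e\sigma}$ is constant on $\Omega_0$ for every $e\in\mathcal E$.

Since $F_0(q_\theta)\in\mathcal E$, the third identity now gives $\nabla R_{\nu_0-\nu_2}=0$ almost everywhere on $\Omega\cap U$. Thus every $R_\nu$ is constant near $\theta_0$, contrary to (c). □

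*Proof of Theorem 3.2* By compactness of $S$ and continuity of $m$,

$$L_0=\max_{\chi\in S}\min_j\max_{z\in W_j}q_{\theta_P(\chi)}(z)<L.$$

Fix $L_0<L_1<L_2<L$, and call $\theta$ *$j$-admissible* if $q_\theta\le L_2$ on $W_j$. Put $\theta^k=\theta_P(\chi^k)$. A subgradient of (2.2), divided by $n\phi(h)$, is

$$\Psi_{jk}(\theta)=\frac1{n\phi(h)}\sum_iI_{ijk}Z_i^*\left\{\frac{\Delta_iI(Y_i\le q_\theta(Z_i))}{\widehat G(Y_i)}-\tau\right\}.$$

Let $F$ be the conditional distribution function of $\widetilde Y$. We claim that, uniformly in $j$, $k$ and $j$-admissible $\theta$,

$$\Psi_{jk}(\theta)=\frac{E\big[I_{1jk}Z_1^*\{F(q_\theta(Z_1)\mid X_1)-F(q_{\theta^k}(Z_1)\mid X_1)\}\big]}{\phi(h)}+O_p(\epsilon_n).\tag{6.9}$$

First let $\widehat G=G$. For $q<L$ we have $E\{\Delta I(Y\le q)/G(Y)\mid X\}=F(q\mid X)$. By (A1) and (A3), $F(q_{\theta^k}(Z)\mid X)=\tau+O(h^\alpha)$ when $d(\chi,\chi^k)<h$. This accounts for the mean.

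Each coordinate of the summands ranges over a VC-type class with envelope $cI_{ijk}$. The expected supremum of the centered sum is therefore at most $c\sqrt{n\phi(h)}$ [26, Theorem 2.14.1]. By Talagrand's inequality [3], the supremum exceeds $c\{\sqrt{n\phi(h)(1+x)}+x\}$ with probability at most $e^{-x}$. A union bound, with $x$ equal to $\psi(h)$ plus a large constant, gives (6.9). It also gives $\max_{j,k}\sum_iI_{ijk}=O_p(n\phi(h))$.

Since $P(Y>L_2)>0$, the Kaplan–Meier estimator satisfies $\sup_{t\le L_2}|\widehat G(t)-G(t)|=O_p(n^{-1/2})$ [14]. Substituting it changes $\Psi_{jk}$ by $O_p(n^{-1/2})$, so (6.9) still holds.

Put $u=\theta-\theta^k$. By (A1)–(A3) and the rank condition on $W_j$, the inner product of $u$ with the first term in (6.9) is at least $c|u|\min(|u|,1)$ for small $h$. For large $A$ and $n$, the following therefore holds with probability arbitrarily close to one:

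$$(\theta-\theta^k)^\top\Psi_{jk}(\theta)>0\quad\text{for all }j,k\text{ and }j\text{-admissible }\theta\text{ with }|\theta-\theta^k|\ge A\epsilon_n.\tag{6.10}$$

For each $k$, some window has $q_{\theta^k}\le L_0$ on it. For that window, (6.10) applies on the sphere of radius $A\epsilon_n$ around $\theta^k$. By convexity, minimizers exist and lie in the corresponding ball. Hence the selected fit satisfies $q_{\widehat\theta_{jk}}\le L_1$ on its own window $W_j$.

Suppose that the selected fit is farther than $A\epsilon_n$ from $\theta^k$. Take $\theta$ on the segment from $\theta^k$ to $\widehat\theta_{jk}$, just short of its end. Then (6.10) applies to $\theta$, and the subgradient inequality makes the criterion strictly larger at $\widehat\theta_{jk}$ than at $\theta$. This is impossible. Together with (A1), this proves (3.2). □

*Proof of Corollary 3.3* The set $\Theta_\eta$ excludes $\theta_L$ and is invariant under positive dilations about it. The map $\theta\mapsto\mu(q_\theta\ge L)$ is continuous away from $\theta_L$. Hence $\Gamma=\Theta_\eta\cap\{|\theta-\theta_L|=1\}$ is compact. The open sets $\{\theta:q_\theta(z)<L\}$, $z\in\mathcal Z$, cover $\Gamma$, so $N(\eta)<\infty$.

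For points $z_j$ attaining $N(\eta)$, the function $\max_j\{L-q_\theta(z_j)\}$ is at least some $2r>0$ on $\Gamma$. The closed balls of radius $r$ around the $z_j$ satisfy the hypotheses of Theorem 3.2.

(i) Take $z\in\mathcal Z$ of depth greater than $\eta$. If $q_\theta(z)\ge L$, then $\mu(q_\theta\ge L)>\eta$. Thus $z$ alone suffices.

(ii) Each $z\in\mathcal Z$ lies in a closed halfspace of mass less than $\eta$. After a small shift, it lies in the interior of such a halfspace. So the open set $\{\theta:\mu(q_\theta\ge L)<\eta\}\subset\Theta_\eta$ has empty core, and Theorem 3.1 applies.

(iii) Start from the law given by (ii), and subtract $A\min\{1,(d(\chi,\chi_0)/r-1)_+\}$ from $\widetilde Y$, with $A$ large. The new law belongs to $\mathcal P(\Theta_\eta)$, and its quantiles are below $L$ whenever $d(\chi,\chi_0)\ge2r$. The criterion is unchanged once $h_n<r$. Finally, $P\{d(\chi,\chi_0)<2r\}\to0$ as $r\to0$. □

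*Proof of Theorem 3.4* Let $\bar\ell(\theta;x,t)$ be the conditional expectation in (3.3). It depends on the law only through $G$. By Lemma 6.1, $\ell$ is $\nu_0$-integrable, so $\bar\ell$ is finite and convex for almost all $(x,t)$. By Fubini's theorem, for almost every $\theta\in\Theta$ it has an integrable gradient $V_\theta(x,t)$ at almost all $(x,t)$. Fix such a $\theta$. Then

$$E\int V_\theta(X,t)f(t\mid X)\,dt=0\tag{6.11}$$

for every model density $f\le cg_0$ with parameter $\theta$.

Start from (6.1) with $\pi=\pi_{\lambda,\theta}$, and add $\epsilon e(x)\varphi'(t)$. Here $\varphi$ is smooth with compact support in an open interval, and $e$ is bounded and vanishes when $q_\theta(z)$ lies in that interval. For small $\epsilon$, this is again a model density with parameter $\theta$. Apply (6.11) to rational intervals and a countable dense family of $\varphi$. It follows that $V_\theta(x,t)$ equals, almost everywhere, some $V^-_\theta(x)$ for $t<q_\theta(z)$ and some $V^+_\theta(x)$ for $t>q_\theta(z)$.

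Next let $\lambda\downarrow0$ in (6.11). The risk under the density $\tau g_1+(1-\tau)g_3$ has zero gradient almost everywhere on $\Theta$, so it is constant on the convex hull of $\Theta$. An average of convex functions is affine only if almost all of them are. Hence $\int\bar\ell g_1\,dt$ and $\int\bar\ell g_3\,dt$ are affine there for almost all $x$. Their gradients are $V_\theta^-(x)$ and $V_\theta^+(x)$, which therefore do not depend on $\theta$. Also, $b=\tau V^-+(1-\tau)V^+$ has mean zero.

By Fubini's theorem again, for almost all $(x,t)$ the function $\bar\ell$ has gradient $V^-(x)$ on one side of the hyperplane $\{\theta:q_\theta(z)=t\}$ within $\Theta$, and $V^+(x)$ on the other. Choose $t$ so that this hyperplane meets $\Theta$. Continuity and convexity force $V^-(x)-V^+(x)=w(x)z^*$ with $w(x)\ge0$. This proves (3.3).

If $z\notin\mathcal C(\Theta)$, then $\{q_\theta(z):\theta\in\Theta\}$ contains an interval above $L$. The function $\bar\ell$ does not depend on $t$ in that interval. Comparing (3.3) at two such values of $t$ gives $w(x)=0$.

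Finally, (3.3) gives $\Sigma_1=E\{w(X)f(q_{\theta_P}(Z)\mid X)(Z^*)^{\otimes2}\}$. Conditioning on $(X,\widetilde Y)$ gives $\Sigma_2\succeq\tau(1-\tau)E\{w(X)^2(Z^*)^{\otimes2}\}$. The matrix Cauchy–Schwarz inequality, applied on $\{Z\in\mathcal C(\Theta)\}$, yields (3.4). □

*Proof of Theorem 3.5* *Upper bound.* Use the $N(\eta)$ windows from the proof of Corollary 3.3. At step $j$, minimize over $K_0$ the expectation of

$$I(Z\in W_j)\left[\frac{\Delta}{G(Y)}\{(q_\xi(Z)-Y)_+-(-Y)_+\}-\tau q_\xi(Z)\right].$$

Its gradient is $E[I(Z\in W_j)Z^*\{F(q_\xi(Z)\wedge L\mid X)-\tau\}]$. If $\xi\ne\theta_P$ and $q_\xi<L$ on $W_j$, this gradient has a positive inner product with $\xi-\theta_P$. Thus any solution with $q_{\xi_j}<L$ on $W_j$ equals $\theta_P$. If $q_{\theta_P}<L$ on $W_j$, then $\theta_P$ is the unique solution. The scheme returns the first $\xi_j$ with $q_{\xi_j}<L$ on $W_j$.

*Lower bound.* Take a correct scheme of size $D$, and run it under $Q^\circ=Q_{\lambda_0,\tau/2}$. Its losses are integrable there, since $Q^\circ$ is dominated by a multiple of a model law. Let $\xi_k$ be the solutions obtained.

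For finite integrable convex losses, every subgradient of the expectation is the expectation of a measurable subgradient [2]. Hence there are subgradients $V_k(o)$ at $\xi_k$ such that $(\int V_k\,dQ^\circ)^\top(\xi-\xi_k)\ge0$ on $K_k$. Stack them into $V\in\mathbb R^D$.

Suppose that a law $Q=Q_{\lambda_0,\pi}$ from Lemma 6.1 satisfies $\int V\,dQ=\int V\,dQ^\circ$. Given the earlier solutions, the excess risk of $\xi$ over $\xi_k$, under either law, is the sum of two nonnegative terms. The first is the common linear term. The second is the expectation of the nonnegative remainder in the subgradient inequality. The two laws have the same null sets, so their solution sets coincide. By induction on $k$, the scheme has the same output under $Q$ and $Q^\circ$.

For $\pi=\tau/2+e$, the condition on $V$ says that $\int e\gamma\,d\mu=0$ for all $\gamma\in\mathcal G$. Here $\mathcal G\subset L^1(\mu)$ is spanned by the $D$ coordinates of $E_{\nu_1}(V\mid Z)-E_{\nu_2}(V\mid Z)$.

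By Auerbach's lemma, $\mathcal G$ has a basis $(\gamma_i)$ of unit vectors whose coordinate functionals have norm one. The measure $\omega=\sum_i|\gamma_i|\mu$ has mass at most $D$, and

$$\int_A|\gamma|\,d\mu\le\omega(A)\|\gamma\|_1\qquad\text{for all Borel }A\text{ and }\gamma\in\mathcal G.\tag{6.12}$$

We claim that

$$\omega(q_\theta<L)\ge1/3\qquad\text{for all }\theta\in\Theta_\eta.\tag{6.13}$$

If not, dilation about $\theta_L$ gives two distinct parameters in $\Theta_\eta\cap K_0$ that violate (6.13). Let $\theta$ be either one. Since $\omega(q_\theta=L)=0$, there is $s>0$ such that $A=\{q_\theta<L+s\}$ has $\omega(A)\le1/3$.

On $A$, set $e=\pi_{\lambda_0,\theta}-\tau/2\in[0,\tau/2]$. By (6.12),

$$\Big|\int_Ae\gamma\,d\mu\Big|\le\frac\tau4\int_{A^c}|\gamma|\,d\mu\qquad(\gamma\in\mathcal G).$$

The Hahn–Banach theorem extends $e$ to $A^c$, with $|e|\le\tau/4$ there, so that $\int e\gamma\,d\mu=0$ on $\mathcal G$. As $\pi_{\lambda_0,\theta}\ge3\tau/4$, Lemma 6.1 shows that $Q_{\lambda_0,\tau/2+e}$ is a model law with parameter $\theta$. The output under $Q^\circ$ must therefore equal both parameters. This contradiction proves (6.13).

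The $\epsilon$-net theorem [16] states that, for a probability measure on $\mathbb R^p$ and $\epsilon\le1/3$, some set of at most $c_p\epsilon^{-1}\log(1/\epsilon)$ support points meets every open halfspace of measure at least $\epsilon$. Applying it to the normalization of $\omega$, with $\epsilon=1/(3D)$, completes the proof of (3.5).

*The ball.* In the unit ball, a cap of small height $r$ has mass of order $r^{(p+1)/2}$ and angular radius of order $\sqrt r$. Choose $r$ so that the mass is $1-\eta$. A net of the sphere with $O(r^{-(p-1)/2})$ points meets all such open caps, which bounds $N(\eta)$ and hence $D(\eta)$. A packing of the sphere gives at least $cr^{-(p-1)/2}$ disjoint caps, and by (6.13) their number is at most $3D(\eta)$. This proves (3.6). □

## References

1. Bang, H., Tsiatis, A.A.: Median regression with censored cost data. Biometrics **58**, 643–649 (2002)
2. Bertsekas, D.P.: Stochastic optimization problems with nondifferentiable cost functionals. J. Optim. Theory Appl. **12**, 218–231 (1973)
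3. Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. **334**, 495–500 (2002)
4. Bravo, F.: Semiparametric quantile regression with random censoring. Ann. Inst. Stat. Math. **72**, 265–295 (2020)
5. Buchinsky, M., Hahn, J.: An alternative estimator for the censored quantile regression model. Econometrica **66**, 653–671 (1998)
6. Chen, S., Khan, S.: Semiparametric estimation of a partially linear censored regression model. Econom. Theory **17**, 567–590 (2001)
7. Chernozhukov, V., Hong, H.: Three-step censored quantile regression and extramarital affairs. J. Am. Stat. Assoc. **97**, 872–882 (2002)
8. Diakonikolas, I., Gouleakis, T., Tzamos, C.: Distribution-independent PAC learning of halfspaces with Massart noise. Adv. Neural Inf. Process. Syst. **32** (2019)
9. Dimitriadis, T., Fissler, T., Ziegel, J.: Characterizing M-estimators. Biometrika **111**, 339–346 (2024)
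10. Ding, H., Lu, Z., Zhang, J., Zhang, R.: Semi-functional partial linear quantile regression. Stat. Probab. Lett. **142**, 92–101 (2018)
11. Donoho, D.L., Gasko, M.: Breakdown properties of location estimates based on halfspace depth and projected outlyingness. Ann. Stat. **20**, 1803–1827 (1992)
12. Ferraty, F., Vieu, P.: Nonparametric Functional Data Analysis: Theory and Practice. Springer, New York (2006)
13. Finocchiaro, J., Frongillo, R., Waggoner, B.: Unifying lower bounds on prediction dimension of convex surrogates. Adv. Neural Inf. Process. Syst. **34** (2021)
14. Gill, R.D.: Censoring and Stochastic Integrals. Mathematisch Centrum, Amsterdam (1980)
15. Gneiting, T.: Quantiles as optimal point forecasts. Int. J. Forecast. **27**, 197–207 (2011)
16. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
17. Honoré, B., Khan, S., Powell, J.L.: Quantile regression under random censoring. J. Econom. **109**, 67–105 (2002)
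18. Jonkers, J., Van Wallendael, G., Duchateau, L., Van Hoecke, S.: Proper scoring rules for right-censored survival data. arXiv:2606.06393 (2026)
19. Koenker, R., Bassett, G.: Regression quantiles. Econometrica **46**, 33–50 (1978)
20. Ling, N., Yang, J., Yu, T., Ding, H., Jia, Z.: Semi-functional partial linear quantile regression model with randomly censored responses. Commun. Math. Stat. https://doi.org/10.1007/s40304-023-00377-z
21. Peng, L., Fine, J.P.: Competing risks quantile regression. J. Am. Stat. Assoc. **104**, 1440–1453 (2009)
22. Powell, J.L.: Censored regression quantiles. J. Econom. **32**, 143–155 (1986)
23. Ramaswamy, H.G., Agarwal, S.: Convex calibration dimension for multiclass loss matrices. J. Mach. Learn. Res. **17**(14), 1–45 (2016)
24. Steinwart, I., Pasin, C., Williamson, R., Zhang, S.: Elicitation and identification of properties. Proc. Mach. Learn. Res. **35**, 482–526 (2014)
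25. Taggart, R.J., Loveday, N., Louis, S.: Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835 (2026)
26. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
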